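# Convergence of Batch Asynchronous Stochastic Approximation for Affine Maps: An Exact Criterion and Its Undecidability

Claude

*Autonomous unpublished manuscript*

## Abstract

In batch asynchronous stochastic approximation (BASA), a fixed point is sought from noisy measurements, and only a subset of the components is updated at each time. The standard sufficient condition for convergence is that the map be an $\ell_\infty$-contraction. We ask what the exact condition is, and whether it can be checked. We consider affine maps $g(\theta)=\Gamma\theta+b$ for which $I-\Gamma$ is nonsingular with positive diagonal, and harmonic step sizes on a local or a global clock. We show that BASA converges for every update process with positive lower update frequencies if and only if no finite product of the Gauss–Seidel relaxation matrices of $I-\Gamma$ has spectral radius above one. We then prove that this condition is *undecidable*. For every fixed $\delta>0$, undecidability holds in dimension 980, for rational matrices that are Euclidean contractions and satisfy $\|\Gamma\|_\infty\le1+\delta$. When $\delta=0$ the condition always holds.

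As applications, we prove that three further properties are undecidable: convergence of a linear coordinate iteration under all periodic orders that include every coordinate; boundedness of a continuous-time switched linear system under arbitrary switching; and convergence of on-policy $TD(0)$, with linear function approximation and independently sampled transitions, under all batch update processes with positive lower frequencies.

## 1 Introduction and Literature Review

### 1.1 Literature Review

Suppose that a fixed point of $g:\mathbb R^d\to\mathbb R^d$ is to be found from measurements $g(\theta_t)+\xi_{t+1}$. The BASA recursion is
$$\theta_{t+1}=\theta_t+\alpha_t\circ\,[\,g(\theta_t)-\theta_t+\xi_{t+1}\,].\tag{1}$$
Here $\circ$ is the componentwise product, and the step size vector $\alpha_t$ vanishes outside the batch chosen at time $t$.

Tsitsiklis [15] proved convergence for weighted $\ell_\infty$-contractions. Karandikar and Vidyasagar [9] studied (1) for $\ell_\infty$-contractions with biased noise, using both local and global clocks. A central aim of their paper is to obtain hypotheses that can be verified algebraically. It is natural to ask how far this aim can be carried. The first case to consider is $g(\theta)=\Gamma\theta+b$, and we write $A=I-\Gamma$.

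Several neighboring questions have decidable answers.

- With synchronous updates, the mean dynamics are $\dot\theta=-A\theta$, and an eigenvalue test suffices. Local clocks lead to the same dynamics under additional conditions on their relative speeds [6, 18].
- With a global clock and constant update frequencies, the dynamics are $\dot\theta=-DA\theta$ for a positive diagonal matrix $D$. The effect of $D$ in Reinforcement Learning is studied in [1, 3]. Stability for all $D$ is a first-order statement over the reals, and is therefore decidable by Tarski's theorem.
- If arbitrary communication delays are allowed, the deterministic iteration converges exactly when the matrix $(|\Gamma_{ij}|)$ has spectral radius below one [7].

The case studied here has no delays, but its update frequencies may vary with time. Perkins and Leslie [13] analyze such algorithms through a differential inclusion, whose stability must then be established separately.

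Negative results are known for products of general matrices. Kozyakin [10], motivated by desynchronized systems, showed that their stability has no semialgebraic test. Blondel and Tsitsiklis [5] proved that their boundedness is undecidable, and Blondel and Canterini [4] did so in fixed dimension. For continuous-time switched systems, Gurvits and Olshevsky [8] proved NP-hardness of stability.

These undecidability results do not transfer directly to (1), because they require a whole matrix to be applied in one indivisible step. In (1) there is a single matrix, its rows may be applied in any order, and each application makes only a small change. We are not aware of an earlier undecidability theorem in this setting.

### 1.2 Contributions of the Paper

Theorem 1 gives a necessary and sufficient condition for BASA with harmonic step sizes to converge under all update processes with positive lower frequencies. It applies to affine maps for which $A$ is nonsingular with positive diagonal, and it permits the biased noise of [9]. The condition is the same for the two clocks.

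Theorem 2 shows that no algorithm decides this condition. Therefore every algorithmically checkable sufficient condition misses some convergent instances. This happens arbitrarily close to the class of $\ell_\infty$-contractions. It also happens for matrices whose mean dynamics are stable under every choice of constant positive frequencies.

Parts of the reduction are borrowed. Encoding words by matrices goes back to Paterson [12], and our quadratic equality test is of the kind used in [4]. Placing a computation in a small perturbation of an averaging matrix is due to Turakainen [17]. Turning acceptance into growth is the idea of [5]. The main new step is Lemma 6, which shows that, for a suitable matrix, no order of coordinate updates can produce growth unless two prescribed sweeps can.

Section 3 gives the applications.

## 2 Batch Asynchronous Stochastic Approximation for Affine Maps

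### 2.1 Problem Set-Up

Write $[d]=\{1,\dots,d\}$, and let $e_i$ denote the unit vectors. At time $t$ a set $S(t)\subseteq[d]$ is updated. Let $\nu_{t,i}$ be the number of times $s\le t$ with $i\in S(s)$. Given a deterministic sequence $\{\beta_t\}$, put $\alpha_{t,i}=0$ for $i\notin S(t)$. For $i\in S(t)$ put
$$\alpha_{t,i}=\beta_t\quad\text{(global clock)},\qquad\text{or}\qquad \alpha_{t,i}=\beta_{\nu_{t,i}}\quad\text{(local clock)}.$$
The processes $\theta_t$, $S(t)$, $\alpha_t$ and $\xi_t$ are adapted to a filtration $\{\mathcal F_t\}$. A schedule has *bounded gaps* if, for some $\Delta$, each component is updated in every interval of $\Delta$ consecutive times.

When $A_{ii}>0$, define the *relaxation matrix*
$$P_i=I-\frac{e_ie_i^\top A}{A_{ii}}.\tag{2}$$
It changes component $i$ so as to solve the $i$-th equation of $A\theta=0$. Note that $P_i^2=P_i$.

We study two questions.

**(Q1)** For which $\Gamma$ does (1) converge whenever every component is updated with positive frequency?

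**(Q2)** Can this property be decided from the entries of $\Gamma$?

### 2.2 Assumptions and Theorem Statements

Put $\Lambda_t=1+\max_{s\le t}\|\theta_s\|_\infty$. The first two assumptions are those of [9].

**(N)** There are constants $\mu_t,\sigma_t$ such that
$$\|E(\xi_{t+1}|\mathcal F_t)\|_2\le\mu_t\Lambda_t,\qquad E\big(\|\xi_{t+1}-E(\xi_{t+1}|\mathcal F_t)\|_2^2\,\big|\,\mathcal F_t\big)\le\sigma_t^2\Lambda_t^2 .$$

**(S)** Almost surely, $\sum_t(\alpha_{t,i}^2+\sigma_t^2\alpha_{t,i}^2+\mu_t\alpha_{t,i})<\infty$ for every $i$.

**(U)** Almost surely, $\liminf_t\nu_{t,i}/t>0$ for every $i$.

**(F1)** $A$ is nonsingular and $A_{ii}>0$ for all $i$. We write $\theta^*=A^{-1}b$.

**(F2)** Every finite product of $P_1,\dots,P_d$ has spectral radius at most one.

We comment briefly on these assumptions.

1. In (U), the frequencies need not converge, and no common lower bound is prescribed.
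2. Given (F1), condition (F2) holds if $\|\Gamma\|_\infty\le1$, because then $\|P_i\|_\infty\le1$.
3. Condition (F2) also holds if $A$ is symmetric positive definite, because each $P_i$ is then an orthogonal projection for the inner product defined by $A$.

**Theorem 1.** *Assume (F1). Let $\beta_t=1/(t+a)$ with $a>\max\{1,\|A\|_\infty\}$, and use either clock. The following are equivalent.*

*(a) For every initial point, and all update and noise processes satisfying (N), (S) and (U), $\theta_t\to\theta^*$ almost surely.*

*(b) For every initial point and every deterministic schedule with bounded gaps, the noise-free iterates are bounded.*

*(c) Condition (F2) holds.*

*If (F2) fails, there is a deterministic schedule with bounded gaps under which the noise-free iterates are unbounded from every initial point outside a proper affine subspace.*

An instance of the *Post correspondence problem* (PCP) is a list of pairs of words over a two-letter alphabet. A solution is a nonempty sequence of pairs from the list whose first words and second words have the same concatenation. Existence of a solution is undecidable for lists of five pairs [11].

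**Theorem 2.** *Fix $\delta\in(0,1)$ and let $d=980$. From a five-pair PCP instance one can compute a rational $d\times d$ matrix $\Gamma$ satisfying*
$$\Gamma_{ii}=\tfrac12\ \ \forall i,\qquad\|\Gamma\|_2\le0.9,\qquad\|\Gamma\|_\infty\le1+\delta,\tag{3}$$
*such that:*

1. *If the instance has no solution, every product of the $P_i$ has $\ell_\infty$-norm at most 2.*
2. *If it has a solution, some product of the $P_i$ has spectral radius greater than one.*

*Consequently, with $\beta_t=1/(t+2)$ and either clock, properties (a)–(c) are undecidable for rational matrices satisfying (3).*

Observe that (3) implies (F1), $\|A\|_\infty<2$ and $\frac12(A+A^\top)\succeq0.1\,I$. In particular, $\dot\theta=-DA\theta$ is asymptotically stable for every constant positive diagonal $D$, with Lyapunov function $\theta^\top D^{-1}\theta$.

### 2.3 A Convergence Theorem for Balanced Step Sizes

Sufficiency does not depend on a particular clock, so we state it separately. It uses the following assumption.

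**(B)** Almost surely there are $0<\ell\le L<\infty$ and times $\tau_0<\tau_1<\cdots$, all possibly random, such that
$$\ell\le\sum_{\tau_m\le t<\tau_{m+1}}\alpha_{t,i}\le L\qquad\forall m,\ \forall i.$$

**Theorem 3.** *Let $\alpha_t\in[0,1]^d$ be any adapted step size process. Under (F1), (F2), (N), (S) and (B), $\theta_t\to\theta^*$ almost surely.*

We use one known result. It combines the equality of the joint and generalized spectral radii [2] with the characterization of the former by norms [14].

**Lemma 1.** *If every finite product from a finite set of real square matrices has spectral radius at most one, then for each $\eta>0$ there is a vector norm in which every matrix of the set has operator norm at most $1+\eta$.*

Write $B_t=I-\operatorname{diag}(\alpha_t)A$ and $\Phi(t,s)=B_{t-1}\cdots B_s$.

**Lemma 2.** *Assume (F1) and (F2). Fix a step size sequence that satisfies (B), with $\sum_iA_{ii}\alpha_{t,i}\le\frac12$ for $t\ge\tau_0$. Then there are an integer $k$, a norm and a constant $\rho<1$ such that $\|\Phi(\tau_{m+k},\tau_m)\|\le\rho$ for all $m$.*

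*Proof.* We use a minorization argument of Doeblin type. Let
$$\bar P=\tfrac12I+\tfrac1{2d}\textstyle\sum_iP_i .$$
By Lemma 1, $d^{-1}\sum_iP_i$ has spectral radius at most one. By (F1), it does not have the eigenvalue one. Hence $\bar P$ has spectral radius below one.

Let $\sum_{j<d}c_{k,j}\lambda^j$ be the remainder of $\lambda^k$ modulo the characteristic polynomial of $\bar P$. All roots of that polynomial lie in the open unit disk, so $c_{k,j}\to0$ as $k\to\infty$. Fix $k$ with $\sum_j2^j|c_{k,j}|\le\frac12$. By the Cayley–Hamilton theorem, $\|\bar P^k\|\le\frac12$ in *every* operator norm for which $\|\bar P\|\le2$.

With $p_{t,i}=A_{ii}\alpha_{t,i}$ we have
$$B_t=\Big(1-\sum_ip_{t,i}\Big)I+\sum_ip_{t,i}P_i .$$
Independently at each $t\in[\tau_m,\tau_{m+k})$, draw the letter $i$ with probability $p_{t,i}$, and draw nothing with the remaining probability. Let $w$ be the resulting word and $P_w$ the corresponding product. Then
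$$\Phi(\tau_{m+k},\tau_m)=\sum_w\Pr(w)P_w .$$

The sum of all the $p_{t,i}$ over this interval is at most $\bar L=kL\sum_iA_{ii}$. A given word of length $r\le k$ can be obtained by drawing one letter in each of the first $r$ windows and nothing else. Since $1-x\ge e^{-2x}$ on $[0,\frac12]$, its probability is at least
$$q=\min\{1,\ \ell\min_iA_{ii}\}^k\,e^{-2\bar L}.$$

Choose $\eta\in(0,1]$ with $e^{\eta\bar L}\le1+q/4$, and take the norm of Lemma 1. Expand $\bar P^k=\sum_w\pi_wP_w$, where $\pi$ is a probability distribution on words of length at most $k$. Since $\Pr(w)\ge q\pi_w$ for every $w$,
$$\|\Phi(\tau_{m+k},\tau_m)\|\le q\|\bar P^k\|+\sum_w(\Pr(w)-q\pi_w)(1+\eta)^{|w|}\le\frac q2+e^{\eta\bar L}-q\le1-\frac q4 .\qquad\square$$

*Proof (of Theorem 3).* As in [9, 15], we normalize the noise by the running maximum. Let $\zeta_t=\alpha_t\circ\xi_{t+1}/\Lambda_t$. By (N) and (S), its conditional means are absolutely summable and its conditional variances are summable. Hence $\sum_t\zeta_t$ converges almost surely.

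Fix a sample path on which this holds, together with (S) and (B). Since $\alpha_t\to0$, Lemma 2 applies after finitely many windows are discarded. Put $t_m=\tau_{km}$. For $t_m\le t\le t_{m+1}$,
$$\theta_t-\theta^*=\Phi(t,t_m)(\theta_{t_m}-\theta^*)+\sum_{s=t_m}^{t-1}\Phi(t,s+1)\Lambda_s\zeta_s .\tag{4}$$

The total step size on these intervals is uniformly bounded. Therefore $s\mapsto\Phi(t,s+1)$ has uniformly bounded norm and total variation. Since $\Lambda_s$ is nondecreasing, the norm and total variation of $s\mapsto\Phi(t,s+1)\Lambda_s$ are $O(\Lambda_t)$. Summation by parts now shows that the sum in (4) is $o(\Lambda_t)$ as $m\to\infty$.

Thus $r_m=\|\theta_{t_m}-\theta^*\|/\Lambda_{t_m}$ satisfies $r_{m+1}\le\rho r_m+o(1)$, and so $r_m\to0$. Using (4) again gives
$$\|\theta_t-\theta^*\|/\Lambda_t\to0 .$$
If $\Lambda_t$ were unbounded, this would fail at the times when $\|\theta_t\|_\infty$ sets a new record. Hence $\Lambda_t$ is bounded and $\theta_t\to\theta^*$. $\square$

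### 2.4 Proof of Theorem 1

Call a product of the $P_i$ *complete* if each of $P_1,\dots,P_d$ occurs in it.

**Lemma 3.** *If (F2) fails, some complete product has spectral radius greater than one.*

*Proof.* Let the product $W$ have spectral radius greater than one. Put the $P_i$ in simultaneous block triangular form over $\mathbb C$, with irreducible diagonal blocks. We work in a diagonal block where $W$ has an eigenvalue outside the closed unit disk.

In this block each $P_i$ is idempotent, and $I-P_i$ has rank at most one. The block has size at least two, since otherwise all products would equal 0 or 1. Hence no $P_i$ vanishes in it.

By Burnside's theorem, the products span the full matrix algebra of the block. Therefore $P_1X_1P_2\cdots X_{d-1}P_d\ne0$ for some products $X_j$. The span of the complete products is thus a nonzero two-sided ideal, so it contains the identity. Write $I=\sum_jc_jW_j$, a finite sum with each $W_j$ complete.

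The sequence $\operatorname{tr}W^m=\sum_jc_j\operatorname{tr}(W^mW_j)$ is unbounded. So some $|\operatorname{tr}(W^mW_j)|$ exceeds the block size, and $W^mW_j$ is the required product. $\square$

*Proof (of Theorem 1).* The implication (a) $\Rightarrow$ (b) is immediate.

**(c) $\Rightarrow$ (a).** By Theorem 3, it suffices to derive (B) from (U). On a given path, choose $\phi\in(0,1]$ such that $\nu_{t,i}\ge\phi t$ for all $i$ and all large $t$. Let $K=\lceil4/\phi\rceil$.

For large $\tau$, each component is updated at least $2\tau$ times in $[\tau,K\tau)$. With either clock, each of these steps lies between $1/(2K\tau)$ and $1/(\phi\tau)$. Hence (B) holds with $\tau_{m+1}=K\tau_m$, $\ell=1/K$ and $L=K/\phi$.

**Failure of (c).** By Lemma 3, choose a complete product $W=P_{i_{r-1}}\cdots P_{i_0}$ with spectral radius greater than one. Let $K\ge2$ and $\Delta$ be integers. During the $m$-th *burst* $K^m\le t<K^{m+1}$, update the *active* component $i=i_{m\bmod r}$ at every time. In addition, update all components at every multiple of $\Delta$. This schedule has bounded gaps.

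Consider a burst with $m$ large. Every component was active in one of the preceding $r$ bursts. Hence, with either clock, every step in this burst is at most $K^{r-m}$. The active component receives a total step size between $\frac12\ln K$ and $K^{r+1}$. Each other component receives at most $2K^{r+1}/\Delta$.

If the updates of the inactive components were omitted, the transition matrix of the burst would be
$$P_i+\pi(I-P_i),\qquad \pi=\prod_t(1-A_{ii}\alpha_{t,i})\in(0,K^{-A_{ii}/2}].$$
Restoring them changes this matrix by $O(1/\Delta)$, with a constant depending only on $K$, $r$ and $A$. Choose $K$ large and then $\Delta$ large. The transition matrices of all sufficiently late periods of $r$ bursts then lie in any prescribed neighborhood of $W$.

Split $\mathbb R^d=\mathcal E_1\oplus\mathcal E_2$ into the $W$-invariant subspaces belonging to the eigenvalues of largest modulus and to the remaining eigenvalues. There are norms on these subspaces, and constants $\lambda_1>\max\{1,\lambda_2\}$, such that
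$$\|Wv\|\ge\lambda_1\|v\|\ \text{ on }\mathcal E_1,\qquad\|Wv\|\le\lambda_2\|v\|\ \text{ on }\mathcal E_2 .$$
Every matrix sufficiently near $W$ preserves the cone $\{v_1+v_2:\|v_2\|\le\|v_1\|\}$. On this cone it multiplies $\|v_1\|$ by at least a fixed constant greater than one.

Hence the noise-free error recursion has an unbounded solution starting at some late time. Each $B_t$ is invertible, because $\|\operatorname{diag}(\alpha_t)A\|_\infty<1$. The solution therefore extends back to time zero. The initial errors with bounded trajectories thus form a proper subspace, and (b) fails. $\square$

### 2.5 Proof of Theorem 2

The proof has three parts. We first express PCP as a sign question for matrix products. We then encode this question in two matrices $R_0,R_1$ close to the averaging matrix. Finally we realize $R_0$ and $R_1$ as two orders of updating the coordinates of a single system, and control all other orders.

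For later convenience, the alphabet in the next lemma is $\{7,\dots,13\}$. A *factor* of a word is a contiguous subword, possibly empty.

**Lemma 4.** *From a five-pair PCP instance one can compute rational $9\times9$ matrices $M_7,\dots,M_{13}$ with entries in $[-1,1]$, and coordinate vectors $h_{\rm in},h_{\rm out}$, such that*
$$f(w)=h_{\rm out}^\top M_{w_r}\cdots M_{w_1}h_{\rm in}$$
*has the following properties. If the instance has no solution, then $f(w)\le0$ for all words $w$. If it has a solution, then there is a word $w$ with $f(w)>0$ such that $f$ vanishes on every proper factor of $w$.*

*Proof.* Read words over $\{1,2\}$ as numerals in base three. This encoding is injective. Let $X,Y$ be the values of the two concatenations formed so far. Let $Z=1$ if no pair has been appended, and $Z=0$ otherwise. Appending a pair acts linearly, with integer coefficients, on
$$(1,X,Y,X^2,XY,Y^2,Z)\in\mathbb R^7 .$$
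The linear functional $1-2(X-Y)^2-Z$ is positive exactly at solutions.

Add two coordinates, with unit vectors $h_{\rm in}$ and $h_{\rm out}$. Five letters append the five pairs. A start letter maps $h_{\rm in}$ to the initial vector in $\mathbb R^7$. An end letter maps $\mathbb R^7$ to multiples of $h_{\rm out}$ through the functional above. Each matrix is zero on the remaining coordinates.

Then $f(w)=0$ unless $w$ consists of the start letter, a sequence of pairs, and the end letter. This proves the assertions. Dividing the matrices by a large integer preserves all signs. $\square$

**The matrices $R_0$ and $R_1$.** Let $n=490$ and $p=20$, and put
$$I_1=\{1,\dots,p\},\qquad I_2=\{p+1,\dots,n\}.$$
Write $\bar z$ for the mean of the entries of $z\in\mathbb R^n$, and define $Jz=\bar z\mathbf 1$. Let $\epsilon>0$ be a small rational number. For the rest of this section, unmarked norms are $\ell_\infty$-norms. All implied constants are absolute, so $\epsilon$ can be fixed independently of the PCP instance.

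A *register* is a pair $(i,i')$ of indices. Its *content* in $z$ is $(z_i-z_{i'})/2$, and its *direction* is $e_i-e_{i'}$.

- Group the indices $2,\dots,p-1$ into 9 registers, with contents $u\in\mathbb R^9$.
- Group the indices $p+2,\dots,n-1$ into 234 registers, with contents $v^0,\dots,v^{25}\in\mathbb R^9$.

Let $\langle c,u,v^0,\dots,v^{25}\rangle$ denote $c\mathbf 1$ plus the combination of register directions with the listed coefficients. For any $z$ with mean $c$ and contents $u,v^0,\dots,v^{25}$, define
$$Tz=\Big\langle c+\epsilon^2h_{\rm out}^\top v^0,\ \ \epsilon^2\Big(c\,h_{\rm in}+\sum_{j=7}^{13}M_jv^{2j-1}\Big),\ \ 0,\ \epsilon^2v^0,\dots,\epsilon^2v^{24}\Big\rangle,$$
$$Cz=\epsilon\,(z_pe_{p+1}-z_1e_n)+\langle0,0,\epsilon^2u,0,\dots,0\rangle .$$
Then $T=J+O(\epsilon^2)$. Also $C_{ij}=0$ unless $i\in I_2$ and $j\in I_1$. Put
$$R_0=T,\qquad R_1=T+C(I+T).\tag{5}$$

**Lemma 5.** *Let $\epsilon$ be sufficiently small. If the instance has a solution, some product of $R_0,R_1$ has a real eigenvalue greater than one. If it has none, there is a seminorm $V$ on $\mathbb R^n$ such that, for $\sigma\in\{0,1\}$,*
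$$V(R_\sigma z)\le V(z),\qquad|\bar z|\le V(z)\le|\bar z|+O(\epsilon)\|z-\bar z\mathbf 1\|.\tag{6}$$

*Proof.* Let $z(0)=\mathbf 1$ and $z(t)=R_{\sigma_t}z(t-1)$. Write $c_t$ for the mean of $z(t)$ and $v_t$ for its content $v^0$. Since $R_\sigma=J+O(\epsilon)$, both matrices preserve the cone $\{z:\bar z>0,\ \|z-\bar z\mathbf 1\|\le\bar z\}$. Hence $c_t>0$.

The equality $z_1=z_p$ is also preserved. When it holds, $C(I+T)z$ has mean zero. Set $c_{-1}=0$, and $v_t=0$ for $t\le0$. The content $v^l$ at time $t$ is $\epsilon^{2l}v_{t-l}$. Eliminating $u$ gives
$$c_{t+1}=c_t+\epsilon^2h_{\rm out}^\top v_t,\tag{7}$$
$$v_t=\sigma_t\Big[\epsilon^4(c_{t-1}+c_{t-2})h_{\rm in}+\sum_{j=7}^{13}\epsilon^{4j+2}M_j(v_{t-2j}+v_{t-2j-1})\Big].\tag{8}$$

Unrolling (8) expresses $h_{\rm out}^\top v_t$ as a sum over chains $1\le t_0<\dots<t_r=t$, with $r\ge0$. In such a chain every $\sigma_{t_i}$ equals one, and every gap lies in $[14,27]$. Each chain contributes a positive multiple of $f(w)$, where $w_i=\lfloor(t_i-t_{i-1})/2\rfloor$.

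*Suppose that there is a solution.* Take $w$ from Lemma 4. Set $\sigma_t=1$ at the times $t_0=2$ and $t_i=t_{i-1}+2w_i$, and set $\sigma_t=0$ elsewhere. Two successive gaps sum to at least 28, so every chain spells a factor of $w$. Only the full chain contributes. By (7), the mean rises to some $c^*>1$ and stays there.

Thirty steps after the last one, all the $v^l$ vanish, and
$$z(t)=\langle c^*,\epsilon^2c^*h_{\rm in},0,\dots,0\rangle=c^*z(1).$$
Thus $c^*$ is an eigenvalue of a product.

*Suppose that there is no solution.* Then (7) gives $0<c_t\le1$ for every sequence $\{\sigma_t\}$. Let $V_r(z)$ be the maximum of $|\overline{Rz}|$ over products $R$ of at most $r$ factors, including $R=I$. This is a seminorm, and $V_r(\mathbf 1)=1$.

Let $\kappa_r$ be the maximum of $V_r(z)$ over $\bar z=0$, $\|z\|\le1$, so that $\kappa_0=0$. For such $z$ we have $\|R_\sigma z\|\le K\epsilon$, with $K$ an absolute constant. Splitting $R_\sigma z$ into its constant and mean-zero parts gives
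$$\kappa_{r+1}\le K\epsilon(1+2\kappa_r).$$
If $4K\epsilon\le1$, then $\kappa_r\le2K\epsilon$ for all $r$. Hence $V=\sup_rV_r$ satisfies (6). $\square$

**The matrix $\Gamma$.** Let $H_{ij}=1$ if $i<j$ and both indices lie in $I_1$ or both lie in $I_2$. Let $H_{ij}=0$ otherwise. Define
$$F=C-2n\epsilon H,\qquad G=\begin{pmatrix}0&-I\\T+F&F\end{pmatrix},\qquad\Gamma=\tfrac12(I+G).\tag{9}$$
The matrix $G$ has zero diagonal. Writing $\theta=(x,y)\in\mathbb R^n\times\mathbb R^n$, the $2n$ relaxation matrices perform the assignments
$$x_i\leftarrow-y_i,\qquad\qquad y_i\leftarrow(Tx)_i+\big(F(x+y)\big)_i .\tag{10}$$

Start from a state $(z,-z)$. Updating the $y_i$ in the order $p+1,\dots,n,1,\dots,p$ gives $y=R_0z$. Updating them in the order $1,\dots,n$ gives $y=R_1z$. In both cases the term involving $H$ vanishes, since $x_j+y_j=0$ until $y_j$ is updated. Updating all the $x_i$ afterwards produces
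$$(z,-z)\longmapsto-(R_\sigma z,-R_\sigma z).\tag{11}$$

The idea behind the next lemma is as follows. A trajectory can keep its size only by alternately reversing the signs of all of $y$ and all of $x$. The term $H$ penalizes a wrong order within $I_1$ or $I_2$, and the leading term of $C$ penalizes interleaving the two sets. These losses have order $\epsilon$, whereas disturbing the registers can gain only $O(\epsilon^2)$.

**Lemma 6.** *Let $\epsilon$ be sufficiently small. If a seminorm satisfying (6) exists, then every product of the assignments (10) has $\ell_\infty$-norm at most 2.*

*Proof.* Suppose not. After scaling, there is a finite trajectory $\theta(t)=(x(t),y(t))$, with one assignment at each time $t\ge1$, such that
$$\|\theta(0)\|\le\tfrac12,\qquad\max_t\|\theta(t)\|=1 .$$
Write $v\approx\pm1$ when every entry of $v$ is $\pm1+O(\epsilon)$. The implied constant will be enlarged only a fixed number of times. We use two observations.

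- An update of $y_i$ at time $s$ writes $\bar x(s)+O(\epsilon)$.
- If $\bar x(s)=\pm1+O(\epsilon)$, then $x(s)\approx\pm1$, because all entries lie in $[-1,1]$.

*Step 1: going back through one sign reversal.* Suppose that $x(t)\approx\omega$, where $\omega=\pm1$. Let $\tau_j\le t$ be the time of the last update of $x_j$. Let $s_j<\tau_j$ be the time of the last update of $y_j$ before $\tau_j$. Both exist because $\|\theta(0)\|\le\frac12$.

The value written at time $s_j$ is $-x_j(t)$, so $x(s_j)\approx-\omega$. Since $x_k\approx\omega$ throughout $[\tau_k,t]$, it follows that $s_j<\tau_k$ for all $j,k$. Define the *predecessor* of $t$ to be $t'=\max_js_j<t$. Then
$$x(t')\approx-\omega,\qquad y(t')=-x(t).\tag{12}$$
Moreover, $y_k$ is not updated in $(t',\tau_k]$, and $x_k$ is not updated in $(\tau_k,t]$. Therefore:

$(*)$ During $(t',t]$, each $x_k$ changes value exactly once, and it does so before any update of $y_k$ in that interval.

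*Step 2: choosing the times.* Let $t_0$ be the earliest time at which $V(x(t))$ is maximal. An entry of absolute value one first appears through an update of some $y_i$. At that time $|\bar x|\ge1-O(\epsilon)$. By (6), it follows that $|\bar x(t_0)|\ge1-O(\epsilon)$. Negating the trajectory if necessary, we may assume that $x(t_0)\approx-1$.

Let $t_1$ be the predecessor of $t_0$, and let $t_2$ be the predecessor of $t_1$. Put
$$z=x(t_1)=-y(t_2),\qquad z'=y(t_1)=-x(t_0).$$
Then $z\approx1$ and $z'\approx1$. We shall show that $V(z')\le V(z)$. Since $t_1<t_0$, this contradicts the choice of $t_0$.

*Step 3: the first-order change in the mean.* Let $s_i$ be the times obtained in Step 1 from $t_0$. Each $s_i$ is the last update of $y_i$ up to time $t_1$. Also $s_i>t_2$, since $y_i(t_2)$ and $y_i(t_1)$ have opposite signs.

By $(*)$, each $x_k$ switches once during $(t_2,t_1]$, from approximately $-1$ to $z_k$. As $x(s_i)\approx1$, we have $x(s_i)=z$ exactly. Since $F_{ii}=0$,
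$$z'_i=(Tz)_i+\sum_jF_{ij}\big(z_j+y_j(s_i)\big).\tag{13}$$

For $s\in[t_2,t_1]$, set $\phi_j(s)=0$ if $y_j$ has not been updated in $(t_2,s]$. Otherwise, let $\phi_j(s)$ be the fraction of the coordinates of $x$ that had switched at the latest such update. By $(*)$, this fraction lies in $\{1/n,2/n,\dots,1\}$. In both cases
$$z_j+y_j(s)=2\phi_j(s)+O(\epsilon),$$
and the left side is exactly zero when $\phi_j(s)=0$. Also $\phi_j(s)=1$ for $s\ge s_j$.

Averaging (13) over $i$ gives
$$\bar z'=\bar z+\frac{2\epsilon}n\,Q+O(\epsilon^2),\qquad Q=\phi_p(s_{p+1})-\phi_1(s_n)-2n\sum_{i,j}H_{ij}\,\phi_j(s_i).\tag{14}$$

*Step 4: either $Q\le-1/n$, or $z'\in\{R_0z,R_1z\}$.* If any term of the double sum is nonzero, then $Q\le1-2=-1$. Assume therefore that all its terms vanish.

Then, for $i<j$ in the same set $I_1$ or $I_2$, the coordinate $y_j$ is not updated in $(t_2,s_i]$. In particular $s_i<s_j$. The term $H$ makes no contribution to (13), and $z'_i=(Tz)_i$ for $i\in I_1$. There are two cases.

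*Case 1: $\phi_p(s_{p+1})=0$.* Here $Q=-\phi_1(s_n)$, which is either zero or at most $-1/n$. Suppose that it is zero. Then $y_1$ is not updated in $(t_2,s_n]$, so $s_1>s_n$. Hence no coordinate of $y$ in $I_1$ is updated in $(t_2,s_n]$. Every term in the sum in (13) vanishes, and $z'=R_0z$.

*Case 2: $\phi_p(s_{p+1})>0$.* Here $y_p$ is updated in $(t_2,s_{p+1})$, so $s_i<s_{p+1}$ for all $i<p$. Thus $\phi_1(s_n)=1$ and $Q=\phi_p(s_{p+1})-1$. Again $Q$ is either zero or at most $-1/n$.

Suppose that it is zero. Then the latest update of $y_p$ before $s_{p+1}$ occurs with $x=z$, and so does every later one up to time $t_1$. Row $p$ of $F$ is zero, so all these updates write $(Tz)_p$. Hence $y_j=(Tz)_j$ throughout $[s_{p+1},t_1]$, for every $j\in I_1$. Equation (13) now gives
$$z'=Tz+C(z+Tz)=R_1z .$$

*Step 5: conclusion.* If $z'=R_\sigma z$, then $V(z')\le V(z)$ by (6). Otherwise $Q\le-1/n$. Since $\|z'-\bar z'\mathbf 1\|=O(\epsilon)$, relations (6) and (14) give, for small $\epsilon$,
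$$V(z')\le\bar z-\frac{2\epsilon}{n^2}+O(\epsilon^2)<\bar z\le V(z).$$
In both cases we have the required contradiction. $\square$

*Proof (of Theorem 2).* If the instance has no solution, Lemmas 5 and 6 give assertion 1. If it has a solution, Lemma 5 and (11) give a product of relaxation matrices with eigenvalue $\pm c^*$. This proves assertion 2.

It remains to check (3). We have $\Gamma_{ii}=\frac12$ and $\Gamma=\Gamma_0+O(\epsilon)$, where
$$\Gamma_0=\frac12\begin{pmatrix}I&-I\\J&I\end{pmatrix},\qquad\|\Gamma_0\|_\infty=1 .$$
In an orthonormal eigenbasis of $J$, the matrix $\Gamma_0$ splits into blocks of the two forms
$$\frac12\begin{pmatrix}1&-1\\1&1\end{pmatrix},\qquad\frac12\begin{pmatrix}1&-1\\0&1\end{pmatrix}.$$
Therefore $\|\Gamma_0\|_2=(1+\sqrt5)/4<0.81$. A sufficiently small rational $\epsilon$, depending only on $\delta$, meets all the requirements. Undecidability follows from [11] and Theorem 1. $\square$

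## 3 Applications to Switched Systems and Reinforcement Learning

We give two deterministic consequences of Theorem 2, and then apply it to temporal difference learning.

### 3.1 Coordinate Iterations and Switched Systems

**Theorem 4.** *Both of the following problems are undecidable for $d=980$.*

1. *Given a rational matrix $\Gamma$ satisfying (3), does the iteration $\theta_i\leftarrow(\Gamma\theta)_i$, applied to one coordinate at a time, converge to zero from every initial point under every periodic order that includes all coordinates?*
2. *Given rational $d\times d$ matrices $N_1,\dots,N_d$ of rank one, is every trajectory of $\dot\theta=N_{i(t)}\theta$ bounded, for every piecewise constant switching signal $i(\cdot)$?*

*Proof.* Use the matrices of Theorem 2.

In the first problem, an update of coordinate $i$ has matrix $(I+P_i)/2$. This corresponds to $\alpha_t=e_i$ and $A_{ii}=\frac12$. If the PCP instance has no solution, Lemma 2 gives convergence.

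If it has a solution, take the complete product of Lemma 3 and repeat each of its indices $m$ times. Since $((I+P_i)/2)^m\to P_i$, the matrix of one period has spectral radius greater than one for large $m$.

In the second problem take $N_i=P_i-I$, so that
$$e^{tN_i}=e^{-t}I+(1-e^{-t})P_i .$$
If the instance has no solution, every transition matrix is a convex combination of products of norm at most 2. If it has a solution, periodic switching with long dwell times approximates a product of spectral radius greater than one. This gives an unbounded trajectory. $\square$

### 3.2 Temporal Differences with Function Approximation

Consider a finite irreducible Markov chain with rewards $R(x)$, features $\psi(x)\in\mathbb R^d$ spanning $\mathbb R^d$, and discount factor $\gamma$. Synchronous on-policy temporal difference learning is known to converge [16].

We study its batch version. After $S(t)$ is chosen, a transition $(X,X')$ is drawn from the stationary chain, independently of the past. The update is
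$$\theta_{t+1}=\theta_t+\alpha_t\circ\psi(X)\big[R(X)+\gamma\psi(X')^\top\theta_t-\psi(X)^\top\theta_t\big].\tag{15}$$
This has the form (1), with matrix
$$A_{TD}=E\big[\psi(X)(\psi(X)-\gamma\psi(X'))^\top\big].$$
Assumption (N) holds with $\mu_t=0$ and constant $\sigma_t$.

**Theorem 5.** *Let $d=980$ and $\beta_t=1/(t+2)$, and use either clock. There is a rational $\gamma\in(0,1)$ for which the following is undecidable: given a chain, rewards and features as above, all rational, does (15) converge almost surely from every initial point under every update process satisfying (U)?*

*In the negative instances of the reduction, there is a deterministic schedule with bounded gaps under which, for almost every initial point, the iterates are almost surely unbounded.*

*Proof.* Let $A$ come from Theorem 2. We construct a chain for which $A_{TD}$ is a positive multiple of $A$. The two matrices then have the same relaxation matrices.

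The rewards are zero. The chain has a hub state with feature zero. From the hub it chooses one of finitely many disjoint deterministic excursions, with probabilities proportional to given weights, and then returns. Let the features along an excursion be $\psi_0=0,\psi_1,\dots,\psi_r=0$. Then $A_{TD}$ is a positive multiple of the weighted sum, over the excursions, of
$$\sum_k\psi_k(\psi_k-\gamma\psi_{k+1})^\top=\gamma\sum_k\psi_k(\psi_k-\psi_{k+1})^\top+(1-\gamma)\sum_k\psi_k\psi_k^\top .\tag{16}$$

Put $m=100d^2$ and $\gamma=1-m^{-2}$. For each $i<j$, use an excursion whose features move in unit steps around a square of side $m$ in the plane of $e_i,e_j$. The antisymmetric part of (16) is then
$$\pm\gamma m^2(e_ie_j^\top-e_je_i^\top),$$
with sign determined by the orientation. The symmetric part has spectral norm at most $m+8m^3(1-\gamma)=9m$.

Choose the orientations, and rational weights of at most $2/m^2$, to reproduce the antisymmetric part of $A$. Excursions of weight zero are omitted. The weighted symmetric parts have total norm at most $9d^2/m=0.09$.

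Since $\frac12(A+A^\top)\succeq0.1\,I$, what remains of $A$ is rational, symmetric and positive definite. Its $LDL^\top$ factorization writes it as a positive rational combination of matrices $vv^\top$ with rational $v$. Each of these is supplied by a one-state excursion with feature $v$. Finally, scale all features so that every sample matrix
$$\hat A=\psi(X)(\psi(X)-\gamma\psi(X'))^\top$$
has $\ell_\infty$-norm at most one.

If the PCP instance has no solution, Theorem 1 gives convergence.

Otherwise, use the schedule constructed in Section 2.4 for $A_{TD}$. The difference of two runs driven by the same samples has step matrices $I-\operatorname{diag}(\alpha_t)\hat A_t$, which are invertible. Let $\hat\Phi$ denote their transition matrices. Over a period $[t',t'')$ of the schedule,
$$\hat\Phi(t'',t')-\Phi(t'',t')=-\sum_{s=t'}^{t''-1}\Phi(t'',s+1)\operatorname{diag}(\alpha_s)(\hat A_s-A_{TD})\,\hat\Phi(s,t').$$

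The martingale $\sum_s\operatorname{diag}(\alpha_s)(\hat A_s-A_{TD})$ converges almost surely. The total step size per period is bounded, so the two outer factors have uniformly bounded norm and variation in $s$. By summation by parts, the displayed difference tends to zero almost surely.

The cone argument of Section 2.4 therefore applies to $\hat\Phi$. Almost surely, the set of initial points with bounded runs is empty or is a proper affine subspace. Fubini's theorem gives the last assertion. $\square$

## 4 Conclusions and Future Work

For affine maps satisfying (F1) and harmonic step sizes, we have determined exactly when BASA converges under all update processes with positive lower frequencies. We have also shown that this property is undecidable, even for Euclidean contractions arbitrarily close to being $\ell_\infty$-contractions. Failure of the property always has a finite certificate, namely a product of relaxation matrices with an eigenvalue outside the closed unit disk. It follows that no sound, algorithmically checkable system of finite certificates covers all the convergent instances.

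The reduction uses the freedom to make the positive lower frequencies arbitrarily small. We have not settled decidability when a common lower bound is fixed in advance. Nor have we settled it when (U) is replaced by the sole requirement $\sum_t\alpha_{t,i}=\infty$. Finally, the dimension 980 has not been optimized, and it would be of interest to find the dimensions in which (F2) is decidable.
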